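# Cost-Preserving Confluent Flows with Polylogarithmic Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

In a confluent flow, each node forwards all of its traffic to a single next hop. Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta showed that a splittable flow to $k$ sinks with node congestion 1 can be replaced by a confluent flow with congestion $1+\ln k$. Their rounding does not preserve the cost of the flow.

We prove that every acyclic flow with node congestion at most 1 in an $n$-node directed graph is *exactly* a convex combination of confluent flows, each with congestion $\mathrm{polylog}(n)$. Given edge costs of arbitrary sign, a randomized algorithm finds, in expected polynomial time, such a confluent flow that costs no more than the given flow. The decomposition extends to any number of commodities, each with an acyclic flow. Congestion $\Omega(\log n)$ is unavoidable, so the bound is optimal up to the exponent of the logarithm, which in our proof is large.

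The main step shows that a random, mean-preserving change of the flow makes independent randomized rounding succeed. Without this change, independent rounding can lose a polynomial factor.

## 1 Introduction

Traffic in a network is usually planned with a linear program, whose solution splits flow freely and optimizes an objective such as price or delay. Destination-based forwarding, on the other hand, produces *confluent* flows. Chen et al. [1] determined what confluence costs in node congestion: a factor $1+\ln k$ always suffices, and the harmonic number $H_k$ is sometimes necessary. This paper asks whether confluence must also cost something in the objective.

By separation, preserving every linear objective is the same as writing the planned flow as a convex combination of confluent flows of low congestion. Such a combination is a lottery over forwarding tables. Every table in it has low congestion, and every link carries exactly its planned traffic in expectation.

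The known rounding methods each provide one of these two properties. If every node picks its next hop independently, in proportion to the flow, then expectations are preserved, but congestion can grow by a factor $\Omega(n^{1/4})$ [2]. The algorithm of [1] controls congestion by cancelling sawtooth cycles. It must cancel them in the direction that lowers node loads, whatever this does to the cost.

An approximate answer for nonnegative costs is easy. Repeatedly apply [1] to the rescaled remainder of the flow and subtract as large a multiple of the result as possible, stopping when the multiples sum to $1/(1+\epsilon)$. One of the flows found has cost within a factor $1+\epsilon$ of the original and congestion $O(\epsilon^{-1}(1+\ln k))$. This bound diverges as $\epsilon\to0$, and the argument does not apply when some costs are negative, as they are when traffic earns a reward for passing certain nodes.

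### 1.1 Our results

As in [1], congestion is the maximum load of a node, so all nodes have the same capacity.

- Every acyclic flow with congestion at most 1 is a convex combination of confluent flows with congestion $\mathrm{polylog}(n)$. For arbitrary edge costs, we find such a confluent flow of no greater cost in expected polynomial time (Section 3.1). For nonnegative costs the algorithm applies to all flows, since directed cycles can be cancelled first.

- The decomposition also holds for several commodities with acyclic flows, with a polylogarithmic bound on their *total* load at each node (Section 3.2).

The $H_k$ example of [1] has $O(k^2)$ nodes, so no bound below $\Omega(\log n)$ is possible. Our single-commodity bound is $O(\log^{62}n)$. We have not tried to optimize the exponent, and we leave open whether $O(\log k)$ is achievable.

Both results rest on a structural theorem.

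- Any acyclic flow with congestion at most 1 can be changed at random, preserving its mean and keeping its congestion at most 2, so that with probability $19/20$ the network splits into cells of small throughput that satisfy an expansion condition (Section 4). On such a flow, independent rounding has polylogarithmic congestion with high probability (Section 5).

### 1.2 Related work

Chen, Rajaraman and Sundaram [2] analyzed independent rounding and obtained an $\widetilde O(\sqrt n)$-approximation for uniform demands. Work following [1] has treated bounded out-degree [5] and nonuniform capacities [12]. Recently, the existence theorem of [1] for $k$-connected graphs was made algorithmic [6], and confluent rounding was applied to spanning tree congestion [7]. To our knowledge, no subpolynomial congestion bound was known for confluent rounding without an increase in cost.

The same question has a long history for single-source unsplittable flows, beginning with Goemans's proposed cost version of the theorem of [4]. Skutella [13] preserved cost at a constant-factor loss in congestion; see [14, 15] for recent work. Unsplittable paths may meet and separate again, so these results do not give confluent flows.

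We use several existing ideas. Lemma 3 adapts the device of Swamy, Traub, Vargas Koch and Zenklusen [14], who reoptimize with enlarged capacities and then round within the optimal face. Randomized cycle cancelling is standard [8], as is the well-linked decomposition in Lemma 8 [3]. The nested sets of Section 4.2 resemble expander trimming [11]. Lemma 10 follows Mihail's conductance argument for nonreversible chains [10].

## 2 Problem definitions

Let $G=(V,E)$ be a simple directed graph with $n\ge2$ nodes, a set $S$ of sinks, and demands $d:V\to\mathbb R_+$. A *flow* is a function $f:E\to\mathbb R_+$ that vanishes on edges leaving sinks, and whose out-flow exceeds its in-flow by $d(v)$ at each $v\notin S$. The *load* $f(v)$ is $d(v)$ plus the in-flow of $v$. The *congestion* is the maximum load.

A flow is *acyclic* if its support has no directed cycle. It is *confluent* if it is acyclic and uses at most one edge out of each node. There are finitely many confluent flows. In algorithmic statements, all input numbers are rational.

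**The split graph.** In Sections 4 and 5 we view an acyclic flow as a circulation $y$ in the following graph. Replace each node $v$ by an edge $(v^-,v^+)$ carrying its load, and each edge $(u,v)$ by $(u^+,v^-)$. Add a root $r$, edges $(r,v^-)$ carrying $d(v)$, and edges $(s^+,r)$ for $s\in S$. Edges with zero flow are always deleted.

Write $\hat V$ for the set of nodes other than $r$; it induces an acyclic graph. If $y\le C$ on every edge, then at most $C$ units pass through each node of $\hat V$. Let $m=O(n^2)$ be a power of two that bounds the numbers of nodes and edges and exceeds a sufficiently large constant. Put $\lambda=\log_2m$.

For $U\subseteq\hat V$, let $\partial(U)$ be the total flow on the *boundary edges* of $U$, those with exactly one end in $U$. Half of this flow enters $U$ and half leaves. Like every cut function, $\partial$ satisfies

$$\partial(U\cup U')+\partial(U\cap U')\le\partial(U)+\partial(U'),\tag{1}$$

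$$\partial(U\setminus U')+\partial(U'\setminus U)\le\partial(U)+\partial(U').\tag{2}$$

**Fair changes.** A random change of $y$ is *fair* if the expected new flow, given the past, is the current flow. A fair change never enlarges the support.

Suppose $y\le C$. To *tighten* an edge set at capacity $C$, find an undirected cycle among its edges with $0<y(e)<C$. Push flow around the cycle until some edge reaches $0$ or $C$, choosing the direction at random so that the change is fair. Repeat until the edges of the set with $0<y(e)<C$ form an undirected forest.

## 3 Cost preservation

In this section we derive our main results from the following one-sided rounding theorem, which is proved in Sections 4 and 5.

**Theorem 1.** *There is a bound $B_0=O(\log^{62}n)$ and an expected polynomial-time algorithm with the following property. Given an acyclic flow $y$ with congestion at most 1, it returns a confluent flow $F$ in the support of $y$, with congestion at most $B_0$, such that $\mathbb E F(v)\ge y(v)-1/4$ for every node $v$.*

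### 3.1 A single commodity

**Theorem 2.** *Let $f$ be an acyclic flow with congestion at most 1, and let $B=2B_0$. Then $f$ is a convex combination of confluent flows with congestion at most $B$. Given costs $c:E\to\mathbb Q$, one can find in expected polynomial time a confluent flow $F$ with congestion at most $B$ and $c\cdot F\le c\cdot f$.*

**Lemma 3 (Prices).** *Given $f$ and $c$ as above, one can compute a flow $y$ in the support of $f$ with congestion at most 2, and prices $\pi(v)\ge0$ that vanish unless $y(v)=2$, with the following property. If a flow $F$ in the support of $y$ satisfies $\sum_v\pi(v)F(v)\ge\sum_v\pi(v)$, then $c\cdot F\le c\cdot f$.*

*Proof.* Let $\mathcal P$ be the polytope of flows in the support of $f$. Let $y$ minimize cost over $\mathcal P$ subject to all loads being at most 2, and let $\pi$ be optimal dual multipliers of the load constraints. Then $y$ minimizes $c\cdot z+\sum_v\pi(v)z(v)$ over all $z\in\mathcal P$. The minimizers form a face of $\mathcal P$, which contains every flow in the support of $y$. Hence

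$$c\cdot F+\sum_v\pi(v)F(v)\le c\cdot f+\sum_v\pi(v)f(v)\le c\cdot f+\sum_v\pi(v).\qquad\square$$

**Proof of Theorem 2:** Take $y$ and $\pi$ from Lemma 3. Apply Theorem 1 to $y/2$, with demands $d/2$, and double the result. This gives a confluent flow $F$ with congestion at most $B$, and $\mathbb E F(v)\ge3/2$ whenever $\pi(v)>0$.

If $\pi=0$, then $c\cdot F\le c\cdot f$. Otherwise the ratio $\sum_v\pi(v)F(v)/\sum_v\pi(v)$ lies in $[0,B]$ and has mean at least $3/2$. It is therefore at least 1 with probability at least $1/(2B)$, and we repeat until this happens.

It follows that no rational hyperplane strictly separates $f$ from the finitely many confluent flows with congestion at most $B$. So $f$ lies in their convex hull. $\square$

### 3.2 Several commodities

A *multiflow* consists of one flow for each commodity, where each commodity has its own sinks and demands. Its load at a node is the sum of the individual loads. It is acyclic or confluent if each of its flows is.

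**Theorem 4.** *Every acyclic multiflow with congestion at most 1 is a convex combination of confluent multiflows with congestion $O(B\log n)$.*

*Proof.* Fix a cost for each edge and commodity. Lemma 3 holds for multiflows with the same proof, and gives $y$ and $\pi$. By Theorem 2, we can round the commodities of $y$ independently, preserving their means, so that each has congestion at most $2B$.

The total load $F(v)$ is then a sum of independent variables in $[0,2B]$ and has mean at most 2. Thus $\mathbb E e^{F(v)/(2B)}\le e^2$ and $\mathbb E F(v)^2\le8B$. The event that some load exceeds $2B\ln(32e^2nB)$ has probability at most $1/(32B)$. By Cauchy–Schwarz, it contributes at most $1/2$ to each $\mathbb E F(v)$.

Conditioned on the complementary event, $\mathbb E F(v)\ge3/2$ whenever $\pi(v)>0$. Some outcome in that event therefore meets the condition of Lemma 3, and separation finishes the proof. $\square$

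## 4 Preparing the flow

This section establishes the structure needed for independent rounding. Given a partition of $\hat V$ into *cells*, call an edge *crossing* if it joins two different cells.

**Theorem 5.** *There is a bound $\ell=\Theta(\lambda^{12})$ and an expected polynomial-time sequence of fair changes that turns any acyclic flow with congestion at most 1 into a flow $y$ with congestion at most 2. With probability at least $19/20$, there is then a partition of $\hat V$ into cells such that:*

1. *$\partial(R)\le\ell$ for every cell $R$;*
2. *inside each cell, the edges with flow less than 1 form an undirected forest;*
3. *for every $U\subseteq\hat V$, the crossing edges with both ends in $U$ carry total flow at most $\ell\,\partial(U)$.*

We proceed in two stages. Section 4.1 breaks a region into parts whose total boundary is not much larger than that of the region. Section 4.2 applies this to a shrinking sequence of regions.

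### 4.1 Partitioning a region

Let $\gamma=1/(40\lambda)$.

**Lemma 6 (Partitioning).** *There is a bound $\Lambda=\Theta(\lambda^{12})$ with the following property. Suppose that $X\subseteq\hat V$ has $\varphi:=\partial(X)\ge1$, and that $y\le C_0$, where $1\le C_0\le2-\gamma$. Algorithm PARTITION makes fair changes on the edges inside $X$ and keeps $y\le C_0+\gamma$. With probability at least $1-\gamma$, it returns a partition of $X$ whose parts $Q$ satisfy $\partial(Q)\le\Lambda$ and $\sum_Q\partial(Q)\le\Lambda\varphi$.*

The idea is as follows. After tightening, the edges on which flow splits lie along a few undirected paths. We shift flow along pieces of these paths and spread the return flow thinly over the region. This makes substantial progress toward confluence while barely raising the maximum load. It fails only when many pieces are enclosed by small cuts, and then those cuts supply parts of the partition.

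The parameters are as follows, where $c_0>0$ is a sufficiently small rational constant:

$$\alpha=\frac1{2000\lambda},\qquad I_1=\frac{2\lambda}{\alpha},\qquad\eta=\frac1{7200I_1},\qquad\rho=\frac{c_0\eta}{\lambda^2},$$

$$\beta=\frac{\rho^2}{6000\lambda},\qquad I_2=\left\lceil\frac{2\lambda}{\beta}\right\rceil,\qquad\varepsilon=\frac{\gamma}{2I_2},\qquad\Lambda=\frac6{\varepsilon\gamma}.$$

Thus $\varepsilon=\Theta(\lambda^{-11})$ and $4\varepsilon\le\rho\le\eta\le1/4$.

The algorithm maintains a capacity $C$, initially $C_0$, and changes flow only on *active* edges. Initially these are all the edges inside $X$. For $v\in X$, let $b(v)$ be the total flow on inactive edges incident to $v$, and write $b(W)=\sum_{v\in W}b(v)$.

It also maintains a set $J$ of *open* edges, initially all active edges, a set $Z$ of *cut* edges, initially empty, and a family of node sets called *containers*. Let $J_v$ be the set of open edges leaving $v$. The potential is

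$$\Phi=\sum_v\sum_{e\in J_v}\sqrt{\min\{y(e),\,y(J_v)-y(e)\}}.$$

It is concave in $y$, is at most $m$, and none of its terms increases when edges are removed from $J$.

An edge $e\in J_v$ is *minor* if $y(e)\le y(J_v)/2$; in that case $y(e)\le C/2\le1$. Each $J_v$ has at most one edge that is not minor, so $\Phi\le2\sum_{e\text{ minor}}\sqrt{y(e)}$. Edges with flow below $1/(16m^2)$ contribute at most $1/4$ to this sum. Hence, if $\Phi>1$, there is a power of two $x\le1$ such that the set $A$ of minor edges with $x\le y(e)<2x$ satisfies

$$\sum_{e\in A}\sqrt{y(e)}\ge\frac{\Phi}{12\lambda}.\tag{3}$$

Given $x$, call an active edge *thin* if $y(e)<x/2$. Set $u(e)=y(e)/2$ on thin edges and $u(e)=\varepsilon y(e)$ on other active edges. For $W\subseteq X$, define

$$\sigma(W)=u(\text{active boundary edges of }W)+\varepsilon\,b(W).$$

Note that $\partial(W)\le\sigma(W)/\varepsilon$.

PARTITION$(X,y,C_0)$:

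1. **Tightening:** Tighten the active edges at capacity $C$. If $\Phi\le1$, go to step 6. Otherwise, report failure if $I_1$ settling steps or $I_2$ shifting steps have been made.

2. **Choice of scale:** Choose $x$ and $A$ satisfying (3), and let $s=\lceil8\varphi/x\rceil\le9\varphi/x$. If $|A|\le100s$, move $A$ from $J$ to $Z$ and return to step 1. This is a *settling step*.

3. **Forming intervals:** Cover $A$ by at most $s$ paths using Lemma 7 below. Let $t=\lfloor|A|/(100s)\rfloor$. Divide each path into consecutive subpaths, called *intervals*, with exactly $t$ edges of $A$ each, discarding a remainder with fewer. An interval is *narrow* if its nodes lie in a set $W\subseteq X$ with $\sigma(W)\le\eta x$. Let $N$ be the number of intervals.

4. **Covering:** If at least $N/100$ intervals are narrow, record one such set $W$ for each of them as a container. Remove from $J$ all edges with an end in these containers. Add their active boundary edges to $Z$, and deactivate the thin ones. Return to step 1. This is also a *settling step*.

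5. **Shifting:** Otherwise take the circulation $\delta$ of Lemma 8 below. Replace $y$ by $y+\delta$ or $y-\delta$ with equal probability, increase $C$ by $2\varepsilon$, and return to step 1.

6. **Output:** Build the partition as described in the proof of Lemma 6.

Throughout, $C\le C_0+2\varepsilon I_2=C_0+\gamma$. In step 3,

$$Nt\ge0.99|A|,\qquad 99s\le N\le200s\le1800\varphi/x.\tag{4}$$

A covering step deactivates flow at most $2\eta xN\le3600\eta\varphi$. In total, at most $\varphi/2$ is deactivated. Therefore we always have

$$b(X)\le2\varphi.\tag{5}$$

**Lemma 7 (Few paths).** *In step 3, $A$ can be covered by at most $8\varphi/x$ edge-disjoint undirected paths of active edges, all of whose edges satisfy $x/2\le y(e)\le C-x/2$.*

*Proof.* Let $T$ be the forest of active edges with $0<y(e)<C$. Let $\|e\|$ be the distance from $y(e)$ to the nearest integer multiple of $C$. Every edge of $A$ lies in $T$ and has $\|e\|\ge x$.

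Active edges outside $T$ carry exactly $C$. Flow conservation modulo $C$ therefore gives two facts about a set $Y\subseteq X$:

- If $e$ is its only boundary edge in $T$, then $\|e\|\le b(Y)$.
- If $e$ and $e'$ are its only boundary edges in $T$, then $\|e\|$ and $\|e'\|$ differ by at most $b(Y)$.

Let $T'$ consist of the edges whose removal splits their tree of $T$ into two sides that both have $b\ge x$. Then $A\subseteq T'$ by the first fact, and $T'$ is connected within each tree of $T$. Give each node of $T'$ a weight equal to the $b$-value of its component after the edges of $T'$ are deleted from $T$. These components are distinct, so the weights sum to at most $2\varphi$ by (5).

Every leaf of $T'$ has weight at least $x$. Hence $T'$ has at most $2\varphi/x$ leaves, and it splits into at most $4\varphi/x$ paths whose interior nodes have degree two in $T'$.

Walk along each path, adding up the weights of interior nodes. Whenever the sum exceeds $x/2$, break the path at the current node and reset the sum. There are at most $4\varphi/x$ breaks in total. By the second fact, $\|e\|$ varies by at most $x/2$ along each resulting path. Keep the paths that meet $A$. $\square$

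**Lemma 8 (Shifting).** *In step 5, one can find a signed circulation $\delta$ on the active edges such that $0\le y\pm\delta\le C+2\varepsilon$, and $|\delta(e)|\ge\rho x/2$ for at least $0.4|A|$ edges of $A$.*

*Proof.* Number the intervals along each path. Call the odd ones *anchors*, and call an even one a *link* if it lies between two anchors. There are at least $N/2-s\ge0.48N$ links. Place a terminal at each end of each link, and let $\tau(Y)$ count the terminals in $Y$ with multiplicity.

Consider the undirected graph of active edges on $X$ with capacities $u(e)$, increased by $x/4$ on the edges of anchors. We partition $X$ into *clusters* so that, for each cluster $Y$ and each $Y'\subseteq Y$,

$$\operatorname{cap}(Y',Y\setminus Y')\ge\rho x\min\{\tau(Y'),\tau(Y\setminus Y')\}.\tag{6}$$

To do this, start with the single cluster $X$. The Leighton–Rao algorithm [9] approximates the minimum ratio of cut capacity to the smaller terminal count within a factor $O(\lambda)$. It thus either certifies (6) or finds a cut of ratio $O(\lambda\rho x)$, along which we split the cluster. Charge each cut to the terminals on its smaller side. There are at most $N\le m$ terminals, and each is charged at most $\lambda$ times. The total capacity between clusters is therefore $O(\lambda^2\rho xN)$, which is at most $\eta xN/1000$ for small $c_0$.

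An anchor that meets two clusters contributes at least $x/4$ to this capacity, so there are at most $0.004N$ such anchors. Moreover, by (4) and (5),

$$\sum_Y\sigma(Y)\le\frac{2\eta xN}{1000}+2\varepsilon\varphi\le\frac{3\eta xN}{1000}.$$

Call a cluster *large* if $\sigma(Y)>\eta x$. There are at most $0.003N$ large clusters.

Fewer than $0.01N$ anchors are narrow. An anchor that is not narrow and lies in a single cluster must lie in a large one. So all but $0.014N$ anchors lie in large clusters, and at least $0.45N$ links have both ends in large clusters.

Regard these links as edges of a multigraph on the large clusters, with loops allowed. Remove cycles until a forest remains. The removed cycles contain at least $0.44N$ links. Orient each cycle, and send $\rho x$ units along each of its links.

In each cluster, the resulting surpluses and deficits balance, and each terminal accounts for at most $\rho x$. By (6) and the max-flow min-cut theorem, they can be routed inside the cluster within the capacities. The combined flow is a circulation $\delta$.

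On edges of intervals, $|\delta(e)|\le\varepsilon y(e)+x/4$ and $x/2\le y(e)\le C-x/2$. On all other edges, $|\delta(e)|\le u(e)$. These bounds give $0\le y\pm\delta\le C+2\varepsilon$.

Finally, an edge of $A$ on a chosen link has capacity at most $2\varepsilon x$, so $|\delta(e)|\ge\rho x-2\varepsilon x\ge\rho x/2$. There are at least $0.44Nt\ge0.4|A|$ such edges. $\square$

**Proof of Lemma 6:** We first bound the probability of failure. By concavity, tightening does not increase $\Phi$ in expectation. A settling step removes at least $0.0099|A|$ edges of $A$ from $J$. By (3), it multiplies $\Phi$ by at most $1-\alpha$.

For a shifting step, the new term of an edge $e$ is at most $\sqrt{y(e)\pm\delta(e)}$, and

$$\tfrac12\left(\sqrt{y+\delta}+\sqrt{y-\delta}\right)\le\sqrt y\left(1-\frac{\delta^2}{8y^2}\right).$$

So the terms of at least $0.4|A|$ edges of $A$ each lose a fraction $\rho^2/128$ in expectation, and no other term gains. By (3), the expected potential is multiplied by at most $1-\beta$.

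Thus $\Phi(1-\alpha)^{-i}(1-\beta)^{-j}$ is a nonnegative supermartingale, where $i$ and $j$ count settling and shifting steps. It starts at no more than $m$ and exceeds $m^2$ upon failure. Failure has probability at most $1/m\le\gamma/2$.

Next, each settling step adds edges of total flow at most $1800\eta\varphi/\varepsilon$ to $Z$. The total added is at most $\varphi/(4\varepsilon)$. All changes are fair, so this also bounds the expected final value of $y(Z)$. By Markov's inequality, $y(Z)\le\varphi/(2\varepsilon\gamma)$ except with probability $\gamma/2$.

Assume that this bound holds and that step 6 is reached. Let $Z'$ consist of $Z$, the boundary edges of $X$, and the remaining minor edges. The last group carries total flow at most $\Phi^2\le1$. Hence $y(Z')\le\varphi/(\varepsilon\gamma)$.

Consider a container $W$. When it was recorded, $\partial(W)\le\eta x/\varepsilon$. The boundary edges that stayed active each had $u(e)\ge\varepsilon x/2$, so there are at most $2\eta/\varepsilon$ of them. Each carries at most 2 at the end. Therefore the final flow has $\partial(W)\le5\eta/\varepsilon\le\Lambda$.

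If two containers overlap, (2) lets us subtract one from the other without increasing its $\partial$-value. Repeating this makes the containers disjoint, preserves their union, and keeps their boundary edges in $Z'$. Each nonempty container becomes a part.

Among the remaining nodes, every edge outside $Z'$ is open and not minor. At most one such edge leaves each node, so these edges form a forest directed toward its roots. Weight each node by the flow on its incident edges of $Z'$. While possible, choose a node whose current subtree has weight at least 4, but whose children's subtrees each have weight less than 4. Make the node a singleton part, make each child's subtree a part, and delete them all. The trees left at the end also become parts.

Each of these parts sends out at most 4 units on $Z'$ and at most 2 on a forest edge, so its $\partial$-value is at most 12. At most $y(Z')/2$ nodes were chosen, and every forest edge between parts touches one of them. Those edges therefore carry at most $2y(Z')$. Altogether, $\sum_Q\partial(Q)\le6y(Z')\le\Lambda\varphi$. $\square$

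Narrowness is tested by a minimum cut computation. There are polylogarithmically many iterations, and all numbers keep polynomial length. So PARTITION runs in expected polynomial time.

### 4.2 From partitions to expansion

**Proof of Theorem 5:** Start with $X_0=\hat V$ and $C=1$. Phase $i$ proceeds as follows.

If $\partial(X_i)\ge1$, apply Lemma 6 to $X_i$ and increase $C$ by $\gamma$. Should this fail to give the promised partition, stop with the current flow. If $\partial(X_i)<1$, take $X_i$ as the only part. In either case, tighten the edges inside each part at capacity $C$.

For $v\in X_i$, let $\mu_i(v)$ be the flow on edges that join $v$ to nodes outside its part. Set $\ell=2\Lambda$, and choose $X_{i+1}\subseteq X_i$ to minimize

$$\ell\,\partial(Y)-\mu_i(Y)\tag{7}$$

over $Y\subseteq X_i$. This is a minimum cut problem. If $\partial(X_i)<1$, then $\mu_i(Y)\le\partial(Y)$, so we take $X_{i+1}=\emptyset$ and finish.

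In the other phases, comparison with the empty set gives $\ell\,\partial(X_{i+1})\le\mu_i(X_i)\le\Lambda\,\partial(X_i)$. Thus the boundary flow at least halves. Since $\partial(X_0)\le2m$, Lemma 6 is used at most $2\lambda$ times. The congestion stays below 2, and all phases succeed with probability at least $19/20$.

Assume that they do. The cells are the nonempty sets $R=Q\setminus X_{i+1}$, where $Q$ is a part of phase $i$. Later phases change only edges inside $X_{i+1}$, so property 2 follows from the tightening.

For property 1, minimality in (7) gives $\partial(X_{i+1}\cup R)\ge\partial(X_{i+1})$. The flow between $R$ and $X_{i+1}$ is therefore at most the flow between $R$ and the complement of $X_{i+1}\cup Q$. The latter is at most $\partial(Q)$. Hence $\partial(R)\le2\Lambda$.

For property 3, put $U_i=U\cap X_i$. By minimality,

$$\mu_i(U_i\setminus X_{i+1})\le\ell\,\bigl[\partial(U_i\cup X_{i+1})-\partial(X_{i+1})\bigr].$$

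No edge inside $X_{i+1}$ appears in this inequality, so it also holds for the final flow. For that flow, (1) bounds the right side by $\ell\,[\partial(U_i)-\partial(U_{i+1})]$. Summing over the phases gives

$$\sum_i\mu_i(U_i\setminus X_{i+1})\le\ell\,\partial(U).$$

Every crossing edge inside $U$ is counted on the left, at an endpoint whose cell was formed last. $\square$

## 5 Randomized rounding

Fix a flow $y\le2$ and cells with the three properties of Theorem 5. As $m$ is large, $4\lambda\le\ell<m$. For an edge $e$ leaving $v\in\hat V$, let $p(e)$ be $y(e)$ divided by the out-flow of $v$.

*Independent rounding* lets every node choose one outgoing edge according to $p$. All demands follow the chosen edges, which gives a confluent flow $F$. By acyclicity, each demand follows the Markov chain $p$, so $\mathbb E F=y$.

A *route* is a directed path that starts and ends at $r$ and otherwise avoids it. The *mass* of a route or subpath $P=(e_1,\dots,e_j)$ is

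$$\nu(P)=y(e_1)\,p(e_2)\cdots p(e_j).$$

The routes containing a subpath $P$ have total mass $\nu(P)$. Conditional probabilities for routes refer to this measure. Given that a route visits a node, its portions before and after that node are independent.

### 5.1 Routes meet few cells

A *passage* through a cell is a directed path whose first edge enters the cell, whose last edge leaves it, and whose other edges lie inside it. We first turn the cut condition of Theorem 5 into a statement about passages.

**Lemma 9 (Conductance).** *Let $A$ be a set of crossing edges. Give its edges color 1, and give all other crossing edges and all edges at $r$ color 0. Let $w$ be the total mass of passages whose first and last edges differ in color. Then $y(A)\le Kw+m^{-15}$, where $K=20\ell^2$.*

*Proof.* We choose a subset $U_R$ of each cell $R$, and possibly color some edges inside $R$. Let $U$ be the union of these subsets. Call a colored edge *violated* if it has an end $v\ne r$ whose indicator of membership in $U$ differs from its color. Call an uncolored edge violated if exactly one of its ends lies in $U$.

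Let $\xi$ be the total flow on violated edges. Every boundary edge of $U$ is violated, and every edge of $A$ is violated or lies inside $U$. Property 3 therefore gives

$$y(A)\le(\ell+1)\,\xi.\tag{8}$$

Let $w_R$ be the contribution of the cell $R$ to $w$. If $w_R\ge1/10$, take $U_R=\emptyset$. The violations at nodes of $R$ then carry flow at most $\ell\le10\ell w_R$.

Suppose instead that $w_R<1/10$. Given that a passage uses an edge $e$ inside $R$, its first and last colors are independent. They differ with probability at least that of the less likely last color. So if $y(e)\ge1$, one last color has conditional probability at least $0.9$, and we give $e$ that color.

The colored edges divide passages into *hops*, which run from one colored edge to the next. Call a hop *mixed* if its two colors differ. After the first mixed hop, the passage ends in the new color with probability at least $0.9$. Hence the passages with a mixed hop have mass at most $w_R/0.9$. From any colored edge, the probability of a further mixed hop is at most $0.1/0.9$, by the same reasoning. Summing a geometric series,

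$$\sum_{P\text{ mixed}}\nu(P)\le\tfrac54\,w_R.\tag{9}$$

For a route visiting $v\in R$, let $g(v)$ and $h(v)$ be the probabilities that the previous and the next colored edge, respectively, have color 1. For an edge $e$ leaving $v$, let $h(e)$ be its color if it has one, and the value of $h$ at its head otherwise. Thus $h(v)=\sum_ep(e)h(e)$.

Take $U_R=\{v:h(v)>\theta\}$ with $\theta$ uniform in $(0,1)$. The expected flow on colored edges violated at a head in $R$ is exactly the left side of (9). The other violations in $R$ have expected flow at most $\sum_{v\in R}\sum_{e\text{ leaving }v}y(e)\,|h(e)-h(v)|$. For each $v$, with $e$ and $e'$ ranging over its outgoing edges,

$$\begin{aligned}
\sum_e y(e)\,|h(e)-h(v)|&\le\sum_{e\ne e'}y(e)\,p(e')\bigl(|h(e)-g(v)|+|h(e')-g(v)|\bigr)\\
&=2\sum_e(1-p(e))\,y(e)\,|h(e)-g(v)|.
\end{aligned}$$

The quantity $y(e)\,|h(e)-g(v)|$ is at most the mass of the mixed hops that contain $e$ other than as their first edge. Since $1-p\le\ln(1/p)$, the sum over all $v\in R$ is at most

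$$2\sum_{P\text{ mixed}}\nu(P)\ln\frac2{\nu(P)}.$$

For hops of mass at least $m^{-20}$, the logarithm is at most $15\lambda$. By property 2, a hop is determined by its first and last edges, so all cells together have at most $m^2$ hops. Those of mass below $m^{-20}$ thus contribute at most $m^{-17}$ in total. Apart from them, (9) shows that $R$ contributes at most $40\lambda w_R\le10\ell w_R$ to $\mathbb E\xi$.

Some choice of thresholds therefore has $\xi\le10\ell w+m^{-17}$, and (8) completes the proof. $\square$

Let $L=1024K^2\lambda$. Call a route *long* if it has more than $L$ crossing edges, and *short* otherwise.

**Lemma 10 (Long routes).** *The long routes have total mass at most $2m^{-7}$.*

*Proof.* Let $M(e,e')$ be the mass of passages with first edge $e$ and last edge $e'$. For a crossing edge $e$, both its row sum and its column sum equal $y(e)$. For a function $z$ from the crossing edges to $[0,1]$, extended by zero to the edges at $r$, define

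$$\|z\|^2=\sum_ey(e)z(e)^2,\qquad D(z)=\sum_{e,e'}M(e,e')\,(z(e)-z(e'))^2.$$

For crossing $e'$, put $(\mathcal Tz)(e')=\sum_eM(e,e')z(e)/y(e')$. By convexity,

$$\left\|\frac{z+\mathcal Tz}2\right\|^2\le\sum_{e,e'}M(e,e')\left(\frac{z(e)+z(e')}2\right)^2=\|z\|^2-\frac{D(z)}4.$$

Apply Lemma 9 to the sets $\{e:z(e)^2>\theta\}$ and integrate over $\theta\in(0,1)$. With Cauchy–Schwarz, this gives

$$\|z\|^2\le K\sum_{e,e'}M(e,e')\,\bigl|z(e)^2-z(e')^2\bigr|+m^{-15}\le2K\|z\|\sqrt{D(z)}+m^{-15}.$$

So $D(z)\ge\|z\|^2/(16K^2)$ whenever $\|z\|^2\ge2m^{-15}$.

Set $z_0=1$ on the crossing edges, and $z_{j+1}=(z_j+\mathcal Tz_j)/2$. The value $\|z_j\|^2$ starts at no more than $2m$ and never increases. It shrinks by a factor $1-1/(64K^2)$ in each step until it reaches $2m^{-15}$. Hence $\|z_L\|^2\le2m^{-15}$.

Now $(\mathcal T^jz_0)(e)$ is the probability that a route through $e$ has at least $j$ earlier crossing edges. This is nonincreasing in $j$. Since $z_L$ is a convex combination of the functions $\mathcal T^jz_0$ with $j\le L$, we have $\mathcal T^Lz_0\le z_L$. The mass of the long routes is therefore at most $\sum_ey(e)z_L(e)\le\sqrt{2m}\,\|z_L\|\le2m^{-7}$. $\square$

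### 5.2 Bounding the congestion

**Lemma 11.** *With probability at least $1-m^{-3}$, independent rounding of $y$ has congestion at most $B_0:=10\lambda(L+1)\ell+1=O(\lambda^{62})$.*

*Proof.* The maximum load of a confluent flow occurs at a sink. By Lemma 10 and Markov's inequality, the demand that follows long routes exceeds 1 with probability at most $2m^{-7}$.

Fix a sink, and let $Y$ be the demand that reaches it along short routes. Expand $\mathbb E Y^{j+1}$ as a sum over ordered tuples of sources, with repetition allowed. Condition on the routes of the first $j\ge1$ sources, and suppose that they are all short and end at this sink. Together they meet at most $j(L+1)$ cells.

The choices of nodes outside these cells remain independent. So the route of the last source follows the Markov chain until it first enters one of the cells, and it must enter one in order to reach the sink. The sum over the last source, weighted by demand, is thus at most the total flow entering these cells. By property 1,

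$$\mathbb E Y^{j+1}\le j(L+1)\ell\;\mathbb E Y^j.$$

Since $\mathbb E Y\le2$, we get $\mathbb E Y^j\le(j(L+1)\ell)^j$. Taking $j=5\lambda$ shows that $Y>10\lambda(L+1)\ell$ with probability at most $m^{-5}$. A union bound over the sinks finishes the proof. $\square$

**Proof of Theorem 1:** Apply Theorem 5 to $y$, obtaining $y^*$, and round $y^*$ independently to obtain $F$. Then $F$ is confluent, lies in the support of $y$, and has mean $y$. Accept it if its congestion is at most $B_0$, and otherwise start again from $y$. Each trial is accepted with probability at least $0.9$.

Consider one trial and a node $v$. We always have $\mathbb E[F(v)\mid y^*]=y^*(v)\le2$. So the outcomes in which Theorem 5 fails contribute at most $1/10$ to $\mathbb E F(v)$. The total demand is at most $m$, so by Lemma 11 the other rejected outcomes contribute at most $m^{-2}$. Therefore

$$\mathbb E[F(v)\mid\text{accepted}]\ge\mathbb E\bigl[F(v)\,\mathbf 1_{\text{accepted}}\bigr]\ge y(v)-\tfrac14.\qquad\square$$
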